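# Tuning Cannot Save Noise Levels in Score Based Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how many noise levels a score based (diffusion) model needs when its sampler is fitted to the data. Xun and Price showed that about $\sqrt d$ levels are necessary in dimension $d$. Their argument, however, needs adversarial score errors, and it hides a single informative level that a learned schedule could simply store. We prove that the barrier survives both exact scores and arbitrary tuning. Suppose a sampler receives $S$ bits of arbitrary information about the data distribution, selects $K$ noise levels from these bits, and makes $Q$ exact score queries at those levels. Then $\max\{d,Q,S\}\ge \exp(cd/K^2)$. An untuned algorithm matches the exponent up to a constant factor. With polynomial resources, the optimal number of levels is therefore $\Theta(\sqrt{d/\log d})$. For untuned samplers that choose new levels adaptively for every sample, we prove a lower bound of $\exp(cd/K^3)$.

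## 1 Introduction

Score based generative models produce samples by evaluating a denoiser at a sequence of noise levels (Song & Ermon, 2019; Ho et al., 2020). Most practical attempts to shorten this sequence fit some part of the sampler to the data. One can optimize the schedule (Watson et al., 2021; Sabour et al., 2024), learn the solver (Shaul et al., 2024), or train an additional network (Salimans & Ho, 2022). On the theoretical side, Xun & Price (2026) proved that a sampler with a polynomial query budget must visit $\widetilde\Omega(\sqrt d)$ distinct levels.

Their theorem leaves two questions open. First, does the barrier remain after tuning? Their hard distribution has one informative window of noise levels, and the bound measures the cost of locating it. The location takes only $O(\log d)$ bits to write down. Second, does the barrier remain when the scores are correct? Their oracle gives false answers in regions of low density. An exact score is much more informative, since at any one level it determines the whole distribution.

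We answer both questions affirmatively, with one family of distributions. Our approach treats a noise level as a volume. We show that a linear combination of queries, whatever cancellations it contains, can only single out regions whose volume matches one of its levels. We then build data with atoms of many different weights, so that every short schedule misses most of them.

The same scaling is attained by a simple algorithm, which walks at one level and then resamples its own trajectory to reach the next. Our contributions are listed below. Proofs not given in the main text appear in the appendix.

1. We prove the lower bound $\exp(cd/K^2)$ for samplers with exact scores, a data dependent schedule and arbitrary learned side information (Theorem 1).
2. We prove the lower bound $\exp(cd/K^3)$ for untuned samplers with exact scores whose levels are chosen during each run (Theorem 2).
3. We give an untuned $K$-level sampler with $\mathrm{poly}(d)\exp(Cd/K^2)$ queries (Theorem 3). Thus the first bound has the optimal exponent up to a constant. We do not know whether the second does.

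## 2 Related Works

Song & Ermon (2020) recommended spacing noise levels so that neighboring Gaussian shells overlap, which gives relative gaps of order $d^{-1/2}$. Benton et al. (2024) proved that $\widetilde O(d)$ steps suffice for general data. Wang & Zhang (2026) reduced the number of distinct levels to about $\sqrt d$ and determined how the query count depends on score accuracy; see also arXiv:2612.31494. Their lower bounds concern samplers that must tolerate score error. The work closest to ours is Xun & Price (2026), from which we take the idea that a random codebook is visible only in a window of width about $d^{-1/2}$. Chen & Wang (2026) study such windows for diffusion language models, and Kou & Wang (2026) bound parallel rounds. Liu (2026) treats Gaussian targets and lists converses for exact queries as open.

Several classical ideas enter our proofs. Side information is removed by guessing it and solving many instances, as in Aaronson (2005) and Chung et al. (2020). Our masking measure imitates the series representation of stable laws (LePage et al., 1981). Our entropy comparison is a quantitative form of the Kac–Bernstein theorem, in the spirit of the rotation argument of Geng & Nair (2014). Our algorithm resamples along a Markov chain, as in Dau & Chopin (2022). Its analysis combines the variance bound of Kipnis & Varadhan (1986) with a decomposition of Dirichlet forms over mixtures, as in Ge et al. (2018).

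## 3 Preliminaries

### 3.1 Notations

Throughout, $d\ge2$, and $c,C$ denote positive absolute constants. Let $\mathcal P_d$ be the set of probability measures on the ball of radius $\sqrt d$ in $\mathbb R^d$. We write $\gamma_t=\mathcal N(0,tI)$, and $\nu$ for both $\gamma_1$ and its density. Differential entropy is $h$ and mutual information is $I$. For a set $B$ of coordinates, $x_B$ is the restriction of $x$ to $B$.

### 3.2 Score Based Samplers

A *query* $(y,t)\in\mathbb R^d\times(0,\infty)$ returns the exact vector $\nabla\log(\mu*\gamma_t)(y)$. We call $t$ its *level*. Queries may be adaptive, and computation between them is unrestricted.

- A **tuned $(K,Q,S)$-sampler** receives a string $a=a(\mu)\in\{0,1\}^S$, where $a(\cdot)$ is an arbitrary function. The string determines a schedule $\mathcal T(a)$ of at most $K$ levels and a randomized algorithm. The algorithm makes at most $Q$ queries, all with levels in $\mathcal T(a)$.
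- A **free $(K,Q)$-sampler** receives no string. In each run it makes at most $Q$ queries at no more than $K$ distinct levels. The levels may depend on its coins and on earlier answers.

A sampler *succeeds* on $\mu$ if its output $\hat X$ can be coupled with $X\sim\mu$ so that
$$\Pr\big(|\hat X-X|\le\sqrt d/64\big)\ge 1/10 .$$
This requirement is weak. By Markov's inequality, it holds if the output law is within $\sqrt d/100$ of $\mu$ in $W_2$. It also holds if that law is within $4/5$ of $\mu*\gamma_\delta$ in total variation for some $\delta\le10^{-5}$.

### 3.3 Classical Tools

We use the following published results.

**(F1)** A class of sets with $W$ real parameters, whose membership test takes $T$ arithmetic operations, comparisons and exponentials, has VC dimension $O(W^2T^2)$ (Karpinski & Macintyre, 1997; Anthony & Bartlett, 1999, Theorem 8.14).

**(F2)** Given a class of VC dimension $v$ and a probability measure, some set of $O((v/\epsilon)\log(2/\epsilon))$ points meets every member of measure greater than $\epsilon$ (Haussler & Welzl, 1987; Blumer et al., 1989).

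**(F3)** Suppose $R_iR_i^\top=I$ and $\sum_i c_iR_i^\top R_i=I$ with $c_i\ge0$. Then $\int\prod_i f_i(R_ix)^{c_i}dx\le1$ for probability densities $f_i$ (Ball, 1989; Barthe, 1998). Taking the marginal densities and applying Gibbs' inequality gives $h(X)\le\sum_i c_i\,h(R_iX)$.

**(F4)** For a uniformly random set $B$ of $m$ coordinates, $\mathbb E_B\,h(Y_B\mid Y_{B^c})\le\frac md h(Y)\le\mathbb E_B\,h(Y_B)$. These are Han's inequalities (Cover & Thomas, 2006, Section 17.6).

**(F5)** Random walk Metropolis for $\mathcal N(x,\sigma^2I)$, with increments $\mathcal N(0,\sigma^2I/d)$, has spectral gap at least $c/d$ (Andrieu et al., 2024, Theorem 1).

## 4 Noise Level as Volume

For the lower bounds we dilate space by $4$. The data then live in $\Omega=\{|x|\le4\sqrt d\}$, and the success radius is $\sqrt d/16$. Given $K,Q\ge1$, put
$$J=1000K,\qquad \rho=1/J,\qquad p=1-2/d,\qquad M=\exp(c_1\rho^2d),$$
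where $c_1$ is a small absolute constant. In Sections 4 and 5 we assume
$$M\ge(Qd)^{42}.\tag{1}$$
Since $c_1$ is small, (1) gives $J\le\sqrt d$. It also makes $d$ and $\rho^2d$ larger than any absolute constant that we need.

Choose disjoint coordinate blocks $B_1,\dots,B_K$ with sizes
$$d_k=\lfloor d/(8k^{3/2})\rfloor\ge d/(16k^{3/2}).$$
Together they contain at most $d/3$ coordinates. Let $B_0$, of size $d_0$, contain the rest. Define
$$\Omega'=\Big\{x:\ \big||x|^2-d\big|\le\rho d/8,\quad |x_{B_k}|\le2\sqrt{d_k}\ \text{ for }0\le k\le K\Big\}.$$
Chebyshev's inequality and the bound $\Pr(\chi^2_m>4m)\le e^{-0.8m}$, with $d_k\ge d^{1/4}/16$, give $\nu(\Omega')\ge0.999$.

The functions accessible through $Q$ queries belong to
$$\mathcal F_Q=\Big\{\phi(x)=\sum_{j=1}^Q L_j(x)\,e^{-|x-y_j|^2/(2t_j)}:\ L_j\text{ affine},\ y_j\in\mathbb R^d,\ t_j>0\Big\}.$$
To a level $t$ we attach the variance $\tau(t)=t/(t+p)<1$. A set of at most $K$ levels **avoids** $u\in\mathbb R$ if, for every integer $k\ge1$, fewer than $k$ of its levels satisfy $|\log\tau(t)-u|<k\rho$. Subsets of an avoiding set are also avoiding. Let
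$$\mathcal U=\{-3+i\rho:1\le i\le J\},\qquad N_u=e^{-ud/2}\in[e^d,e^{3d/2}]\quad(u\in\mathcal U).$$

**Lemma 1.** *Any set of at most $K$ levels avoids all but at most $J/250$ points of $\mathcal U$.*

*Proof.* Each point $u$ that is not avoided is the center of an open interval of radius $k_u\rho$ containing at least $k_u$ of the values $\log\tau(t)$. Choose a subfamily of these intervals that has the same union and covers no point more than twice. In this subfamily $\sum k_u\le2K$. Each interval contains fewer than $2k_u$ points of $\mathcal U$, so the union contains at most $4K$. ∎

The next result is the analytic core of the paper. It is proved in Appendix A.1.

**Proposition 1.** *Let $u\in\mathcal U$. Let $\phi\in\mathcal F_Q$ have at most $K$ distinct levels, and suppose they avoid $u$. If $\int_\Omega|\phi|^p\,d\nu\le4d$, then*
$$\nu\{x\in\Omega':|\phi(x)|>N_u/M\}\le\frac1{N_uM}.$$

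**Remark.** Markov's inequality alone gives about $M/N_u$. The improvement says that, among $N_u$ random points, typically none makes a noticeable contribution to the average of $\phi$. No bound on the coefficients of $\phi$ is assumed, so finite differences of high order are covered.

## 5 Exact Scores as Noisy Measurements

An exact oracle cannot add noise to its answers. We therefore put the noise into the data distribution, as a light random *mask*.

By (F1), the sets $\{x\in\Omega:|\phi(x)|>1\}$ with $\phi\in\mathcal F_Q$ have VC dimension $O((Qd)^4)$. By (F2), for every $j\ge1$ there is a nonempty set $Z_j\subset\Omega$ that meets each such set of $\nu$-measure greater than $2^{-j}$, with
$$|Z_j|\le C(Qd)^4j2^j.$$
Put $w_j=2^{-j(1+1/d)}$ and
$$\langle\phi,\psi\rangle=\sum_{j\ge1}\sum_{z\in Z_j}w_j^2\,\phi(z)\psi(z).$$

**Lemma 2.** *If $\phi\in\mathcal F_Q$ and $\langle\phi,\phi\rangle\le1$, then $\int_\Omega|\phi|^pd\nu\le4d$. In particular, $\langle\phi,\phi\rangle=0$ only for $\phi=0$.*

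*Proof.* We have $|\phi|\le1/w_j$ on $Z_j$, so $\nu\{x\in\Omega:|\phi|>1/w_j\}\le2^{-j}$. Since $p(1+1/d)\le1-1/d$,
$$\int_\Omega|\phi|^pd\nu\le\sum_{j\ge0}2^{-j}w_{j+1}^{-p}\le2\sum_{j\ge1}2^{-j/d}\le4d.$$
The last claim follows by scaling and analyticity. ∎

**The random instance.** Fix a nonempty $\mathcal V\subseteq\mathcal U$. For $u\in\mathcal V$, let $\Pi_u$ be a Poisson process with intensity $N_u\nu|_{\Omega'}$. We call its points the *atoms of class $u$*. Let $g_{j,z}$ be standard Gaussians, and take all these objects independent. Define
$$\Lambda=\sum_{u\in\mathcal V}\frac{\Pi_u}{|\mathcal V|N_u}+\kappa\sum_{j\ge1}\sum_{z\in Z_j}w_j(b_j+g_{j,z})\,\delta_z,\tag{2}$$
where $\kappa=(Qd)^{-9}$ and $b_j=\sqrt{2\log(4d\,2^j|Z_j|)}$. The series converges absolutely almost surely.

Call the instance *regular* if all $|g_{j,z}|\le b_j$ and all $|\Pi_u|/N_u\in[0.998,1.001]$. A union bound and Chebyshev's inequality show that this has probability at least $1-1/d$. In that case the mask is nonnegative. Since $b_j\le CjQd$, its mass is at most
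$$2\kappa\sum_j|Z_j|w_jb_j\le C\kappa(Qd)^5\sum_jj^22^{-j/d}\le C\kappa(Qd)^8\le0.001.$$
For a regular instance we set $\mu=\Lambda/\Lambda(\Omega)$. Under $\mu$, each class has mass at least $0.996/|\mathcal V|$, each of its atoms has mass at most $e^{-d}$, and the mask has mass at most $0.002$.

With $\psi(x)=e^{-|x-y|^2/(2t)}$, the answer to the query $(y,t)$ is
$$\frac{\int(x-y)\psi\,d\Lambda}{t\int\psi\,d\Lambda}.\tag{3}$$
On irregular instances we also answer by (3), and stop the algorithm if the denominator is not positive.

**Proposition 2.** *Fix $\mathcal G\subseteq\mathcal V$. Consider an algorithm that makes at most $Q$ queries and outputs at most $Q$ points. Suppose that, whatever answers it receives, it uses at most $K$ levels and they avoid every $u\in\mathcal G$. Then, for $1\le n\le Q$,*
$$\Pr\big(\text{at least $n$ atoms with class in $\mathcal G$ lie within $\sqrt d/8$ of an output}\big)\le4M^{-n/4}.$$

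*Proof.* Condition on the algorithm's coins and on the classes outside $\mathcal G$. Regard the remaining atoms as one Poisson process $\Pi$ on $\mathcal G\times\Omega'$, with intensity $\lambda$.

*Orthogonalization.* By (3), it suffices to give the algorithm the integrals of $\psi,x_1\psi,\dots,x_d\psi$ against $\Lambda$ for each query. Apply Gram–Schmidt for $\langle\cdot,\cdot\rangle$ as these functions arrive. This produces adaptively chosen orthonormal functions $e_i\in\mathcal F_Q$, at most $D=Q(d+1)$ in number. Up to a known term,
$$\int e_i\,d\Lambda=\int\frac{e_i(x)}{|\mathcal V|N_u}\,d\Pi(u,x)+\kappa\xi_i,\qquad \xi_i=\sum_{j,z}w_jg_{j,z}e_i(z).$$
Given $\Pi$, the function $e_i$ depends only on $\xi_1,\dots,\xi_{i-1}$. By orthonormality, the $\xi_i$ are then independent standard Gaussians. If there are fewer than $D$ functions, pad the list with zero functions and fresh Gaussians.

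*Revealing large values.* Let
$$R_i=\{(u,x):|e_l(x)|>N_u/M\text{ for some }l\le i\}.$$
Lemma 2 and Proposition 1 give $\lambda(R_D)\le DJ/M$. Put
$$\Delta_i=\frac1\kappa\int_{R_i^c}\frac{e_i(x)}{|\mathcal V|N_u}\,d(\Pi-\lambda),\qquad \eta_i=\Delta_i+\xi_i .$$
The $i$-th measurement can be computed from $\eta_1,\dots,\eta_i$ and $\Pi|_{R_i}$. Hence the whole execution is a function of $(\Pi,\eta)$, and $\Delta_i$ is a function of $(\Pi,\eta_{<i})$.

*Change of measure.* Let $\mathbb P$ be the law of $(\Pi,\eta)$. Let $\mathbb P_0$ be the law under which the $\eta_i$ are independent standard Gaussians, independent of $\Pi$. Let $\mathbb P_1$ be the law obtained by using the shifts $\Delta_i\mathbf 1\{|\Delta_i|\le D^{-1/2}\}$ in place of $\Delta_i$.

Let $E$ be the union of the event in the proposition and the event $\max_i|\Delta_i|>D^{-1/2}$. The densities of $\mathbb P$ and $\mathbb P_1$ agree on $E^c$, so $\mathbb P(E)=\mathbb P_1(E)$. The squared truncated shifts sum to at most $1$, so $\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2\le e$. By Cauchy–Schwarz,
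$$\mathbb P(E)\le\sqrt{e\,\mathbb P_0(E)}.\tag{4}$$

*Analysis under $\mathbb P_0$.* Condition on $\eta$. The algorithm now inspects regions of a Poisson process, and each region is chosen from the contents of earlier ones. At every stage, the uninspected part is therefore conditionally Poisson.

As a last region, inspect the balls of radius $\sqrt d/8$ around the outputs. Each ball has $\nu$-measure at most $(e/64)^{d/2}$. This region therefore has intensity at most $JQ(e^4/64)^{d/2}\le J/M$. The total inspected intensity is at most $(D+1)J/M\le M^{-1/2}$. If $H$ is the number of atoms seen, iterated conditioning gives $\mathbb E_0M^{H/2}\le e$. Thus $\mathbb P_0(H\ge n)\le eM^{-n/2}$.

The integrand defining $\Delta_i$ is at most $1/(\kappa M)$ in absolute value. Since $N_u^{2/d}\le e^3$, the conditional variance of $\Delta_i$ is at most
$$\sum_{u\in\mathcal G}\frac{4d\,(N_u/M)^{2-p}}{\kappa^2|\mathcal V|^2N_u}\le\frac{4e^3d}{\kappa^2M}.$$
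Bernstein's inequality for Poisson integrals and (1) give
$$\mathbb P_0\big(|\Delta_i|>D^{-1/2}\big)\le2\exp\Big(-\frac{\kappa^2M}{12e^3dD}\Big)\le2e^{-\sqrt M}.$$
Because $n\le Q\le M^{1/42}$, we have $2De^{-\sqrt M}\le M^{-n/2}$. Hence $\mathbb P_0(E)\le(e+1)M^{-n/2}$, and (4) completes the proof. ∎

## 6 Generation as Search for Atoms

A successful sampler finds new atoms when it is run repeatedly. The probability in Proposition 2 decays geometrically in the number of atoms found, which lets us pay for guessing the tuning string.

**Theorem 1.** *If a tuned $(K,Q,S)$-sampler succeeds on every $\mu\in\mathcal P_d$, then*
$$\max\{d,Q,S\}\ge\exp(cd/K^2).$$

*Proof.* Suppose the inequality fails. Put $n=100(S+10)$. For $c$ small enough, (1) holds with $nQ$ in place of $Q$. Draw the instance (2) for this budget, with $\mathcal V=\mathcal U$.

For a fixed string $a$, let $\mathcal G(a)$ be the set of classes avoided by $\mathcal T(a)$. Run the sampler $n$ times independently with the string $a$. Let $E_a$ be the event that at least $n/20$ atoms with class in $\mathcal G(a)$ lie within $\sqrt d/8$ of an output. All the runs use the same schedule, so Proposition 2 gives
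$$\sum_a\Pr(E_a)\le2^S\cdot4M^{-n/80}<1/4.\tag{5}$$

Now fix a regular instance and take $a=a(\mu)$. By Lemma 1, the classes in $\mathcal G(a)$ have total mass at least $0.99$. Couple the runs independently with samples $X_1,\dots,X_n\sim\mu$, as in the definition of success. For each $i$, with probability at least $0.09$, the point $X_i$ is an atom with class in $\mathcal G(a)$ and lies within $\sqrt d/16$ of the $i$-th output.

By Chebyshev's inequality, this happens for at least $n/20$ indices with probability at least $0.84$. Two of these atoms coincide with probability at most $n^2e^{-d}\le0.01$. So, for every regular instance, some $E_a$ has conditional probability at least $3/4$. Averaging gives $\sum_a\Pr(E_a)\ge\frac34(1-1/d)$, which contradicts (5). ∎

**Remark 1.1.** A $K$-step solver with a learned time grid and one evaluation per step has $Q=K$. If all its learned components fit in $S$ bits, it needs $K\ge c\sqrt{d/\log(d+S)}$ steps in the worst case.

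**Remark 1.2.** The scores of $\mu*\gamma_\delta$ are the scores of $\mu$ at shifted levels. Both lower bounds of this section therefore apply to sampling the smooth targets $\mu*\gamma_\delta$, $\delta\le10^{-5}$, to total variation error $4/5$.

A free sampler could pick one class at random and devote its levels to that class. To prevent this, we make each sample contain every class.

**Theorem 2.** *If a free $(K,Q)$-sampler succeeds on every $\mu\in\mathcal P_d$, then*
$$\max\{d,Q\}\ge\exp(cd/K^3).$$

*Proof.* Suppose the inequality fails, and let $m=\lfloor d/J\rfloor$. For $c$ small enough, $m\ge d/(2J)$ and (1) holds in dimension $m$. We use the notation of Section 4 in that dimension.

For each $u\in\mathcal U$, independently draw an instance $\mu_u$ on $\mathbb R^m$ with $\mathcal V=\{u\}$. All are regular with probability at least $1-J/m\ge1/2$. In that case let $\mu$ be their product, with leftover coordinates set to zero. This measure is supported in the ball of radius $4\sqrt d$, and its score is computed factor by factor.

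Let $E_u$ be the event that all instances are regular, the sampler's levels avoid $u$, and factor $u$ of the output is within $\sqrt m/8$ of an atom of class $u$. We obtain an algorithm for the single instance $\mu_u$ by simulating the other factors. It stops if one of them is irregular. It also stops just before any query that would make its levels fail to avoid $u$. Neither happens on $E_u$, so Proposition 2 gives
$$\sum_u\Pr(E_u)\le4JM^{-1/4}<0.01.$$

Now fix regular instances and couple the output with $X\sim\mu$. When $|\hat X-X|\le\sqrt d/16$, at most $d/(4m)\le J/2$ factors have error above $\sqrt m/8$. By Markov's inequality, more than $J/4$ factors of $X$ come from masks with probability at most $0.01$. So, with probability at least $0.09$, at least $J/4$ factors of the output are within $\sqrt m/8$ of an atom of their class. By Lemma 1, one of these classes is avoided. Hence $\sum_u\Pr(E_u)\ge0.045$, a contradiction. ∎

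## 7 Insights and Discussion

### 7.1 Why does tuning not help?

The instance in Theorem 1 has no secret noise level. Its classes and their masses are public. The difficulty is that there are $1000K$ classes, while any $K$ levels can serve at most $4K$ of them. The tuning string can store some atoms, but a sampler must keep producing new ones.

### 7.2 What does this say about distillation?

Any auxiliary network described by $S$ bits is covered, however it was trained. The statement is a worst case one in the oracle model. Our hard distributions have exponentially many random atoms. The theorem does not restrict distillation when the distribution itself has a description shorter than $S$ bits.

### 7.3 Contrasting tuned with free samplers

With polynomially many queries, free samplers need $\Omega((d/\log d)^{1/3})$ levels by Theorem 2. By Theorem 3 below, $O(\sqrt{d/\log d})$ levels suffice. We do not close this gap. The proof of Theorem 1 does not extend to this case, because repeated runs of a free sampler can accumulate many levels.

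## 8 Walk-Resample Algorithm

We now match Theorem 1 without any tuning. Fix $\delta\in(0,1)$. Put $L=\log(1+\delta^{-1/2})$ and $\sigma_k=e^{-kL/K}$ for $0\le k\le K$. Let $\pi_k$ be the density of $(1-\sigma_k)X+\sigma_kG$, where $X\sim\mu$ and $G\sim\nu$ are independent.

Then $\pi_0=\nu$. For $k\ge1$, one query at level $\sigma_k^2/(1-\sigma_k)^2$ evaluates $\nabla\log\pi_k$. The last of these levels is $\delta$.

**Algorithm 1: Walk-Resample Sampling**

1. Draw $y\sim\nu$.
2. For $k=0,\dots,K-1$:
   - **Walk.** Starting from $y_1=y$, generate $y_1,\dots,y_n$ by lazy random walk Metropolis for $\pi_k$, with increments $\mathcal N(0,\sigma_k^2I/d)$.
   - **Resample.** Set $y=y_i$ with probability proportional to $\pi_{k+1}(y_i)/\pi_k(y_i)$.
3. Return $y/(1-\sigma_K)$.

Both steps need only differences of log densities along proposed moves. These are computed from scores by Riemann sums. The walk does not have to mix.

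**Theorem 3.** *For every $K\ge1$ and $\epsilon,\delta\in(0,1)$, Algorithm 1 can be implemented with the $K$ levels above and*
$$Q\le C\,\frac{K^6d^3}{\epsilon^5\delta^2}\,\exp\Big(\frac{6L^2d}{K^2}\Big)$$
*queries so that, for every $\mu\in\mathcal P_d$, its output is within $\epsilon$ of $\mu*\gamma_\delta$ in total variation.*

**Remark 3.1.** Take $\delta=10^{-5}$ and $\epsilon=1/2$. Theorems 1 and 3 then show that the least number of levels for a tuned sampler with polynomial $Q$ and $S$ is $\Theta(\sqrt{d/\log d})$. With about $\sqrt d$ levels, the sampler of Wang & Zhang (2026) uses far fewer queries. The purpose of Theorem 3 is to obtain the correct exponent for every $K$.

## 9 Conclusion

We determined, up to a constant factor, how many noise levels a polynomial-resource sampler needs when its scores are exact and its schedule is fitted to the data. The answer is $\sqrt{d/\log d}$, and a schedule that ignores the data already attains it. Below this threshold, the query count or the size of the learned components must grow like $\exp(cd/K^2)$. The exact threshold for samplers that choose fresh levels in every run remains open.

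## A Proof of Theorems

### A.1 Noise Level as Volume

All random vectors in this subsection have bounded support and bounded density, so their entropies are finite. We use $|a+b|^p\le|a|^p+|b|^p$ freely. A *box* means a product of closed Euclidean balls.

**Lemma 3.** *Let $E$ be a space of continuous functions on a box $A$, with $\dim E\le D$.*

*(a) Every subspace of $E$ is the range of a linear projection $P$ on $E$ with $\int|Pv|^p\le D^2\int|v|^p$.*

*(b) Let $F$ be continuous on a box $A\times A'$, with $F(\cdot,b)\in E$ for all $b$. If $(U,V)$ takes values in $A\times A'$ and has density at most $H|F|^p$, then*
$$I(U;V)\le\log\Big(HD\iint|F|^p\Big).$$

*Proof.* Among bases with $\int|v_i|^p=1$, choose one of maximal absolute determinant (an Auerbach basis). By Cramer's rule, each $v=\sum c_iv_i$ satisfies $|c_i|^p\le\int|v|^p$.

For (a), project orthogonally in these coefficients. Each coefficient of $Pv$ is at most $\sqrt D\max_i|c_i|$ in absolute value. Hence $\int|Pv|^p\le D^{1+p/2}\int|v|^p$.

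For (b), the coefficient bound gives
$$|F(a,b)|^p\le\Big(\sum_i|v_i(a)|^p\Big)\int|F(a',b)|^p\,da'.$$
So the density of $(U,V)$ is at most $HD\iint|F|^p$ times a product probability density. Mutual information is at most the relative entropy with respect to any product law. ∎

**Lemma 4.** *If $U,V\in\mathbb R^m$ satisfy $I(U;V)+I(U+V;U-V)\le\iota$, then*
$$|h(U)-h(V)|\le2\sqrt{m\iota}+\iota.$$

*Proof.* Let $q=(1+\alpha)/2$ with $|\alpha|<1$. The unit vectors $(\sqrt q,\pm\sqrt{1-q})$, $(1,0)$ and $(0,1)$, with weights $\frac12,\frac12,1-q,q$, decompose the identity of $\mathbb R^2$. Tensor them with $I_m$ and apply (F3) to $\big(U/\sqrt{2q},\,V/\sqrt{2(1-q)}\big)$. With $A_\pm=(U\pm V)/\sqrt2$, this gives
$$h(U,V)\le\frac{h(A_+)+h(A_-)}2+(1-q)h(U)+qh(V)+\frac m2\big[q\log2q+(1-q)\log2(1-q)\big].$$
The bracket is at most $\alpha^2$. Since $h(A_+,A_-)=h(U,V)$, rearranging yields
$$\alpha\,\big(h(U)-h(V)\big)\le\iota+m\alpha^2.$$
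Choose the sign of $\alpha$ appropriately and let $|\alpha|\to\min\{1,\sqrt{\iota/m}\}$. ∎

**Proof of Proposition 1.** Write $N=N_u$, $\ell=\log M$ and $h_u=\frac12(\log2\pi e+u)$. The constants $C$ below do not depend on $c_1$.

Suppose the conclusion fails. Choose $A\subseteq\Omega'$ with $\nu(A)=1/(NM)$ on which $|\phi|>N/M$. Let $Y\sim\nu(\cdot\mid A)$, with density $g=NM\nu\mathbf 1_A$. Put $f=\phi\,(\nu/4d)^{1/p}$, so that $\int_\Omega|f|^p\le1$. On $A$,
$$g\le4dN^{2/d}M^2|f|^p\le M^3|f|^p,\qquad |\log g+dh_u|\le\rho d/16+\ell.\tag{6}$$

The function $f$ is a sum of $Q$ terms of the form
$$(\text{affine function})\times\exp\big(\theta\cdot x-|x|^2/(2p\tau)\big),\tag{7}$$
where $\tau=\tau(t)$ for a level $t$ of $\phi$. List the distinct variances as $\tau_1,\dots,\tau_{K'}$, in order of increasing $|\log\tau_k-u|$. Then $K'\le K$, and avoidance gives
$$|\log\tau_k-u|\ge k\rho.\tag{8}$$

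We will compute the entropy of one set of coordinates in two incompatible ways.

**Step 1: assigning one block to each level.** Consider the box
$$\Omega''=\prod_{k=0}^K\{|x_{B_k}|\le4\sqrt{d_k}\}\subseteq\Omega.$$
Each term (7) defines two functions of $x_{B_k}$: its exponential factor in that block, and this factor times the block's part of the linear form. Let $E_k$ be the span of these functions over all terms. Then $\dim E_k\le2Q\le M$ and $f\in\bigotimes_kE_k$.

For $1\le k\le K'$, let $E_k'\subseteq E_k$ be the span coming from the terms of variance $\tau_k$. Let $P_k$ be the projection onto $E'_k$ from Lemma 3(a), acting on the variable $x_{B_k}$. These operators commute, and $P_k$ fixes each term of variance $\tau_k$. Hence $\prod_{k=1}^{K'}(1-P_k)f=0$.

For nonempty $\mathcal S\subseteq\{1,\dots,K'\}$, put $f_{\mathcal S}=\prod_{k\in\mathcal S}P_kf$. Expanding the product, and using Fubini's theorem with Lemma 3(a), we get
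$$|f|^p\le\sum_{\mathcal S\ne\emptyset}|f_{\mathcal S}|^p,\qquad\int_{\Omega''}|f_{\mathcal S}|^p\le M^{2|\mathcal S|}.$$

Since $M\ge2K$, we have $\sum_{\mathcal S\ne\emptyset}M^{-|\mathcal S|}\le e^{1/2}-1<1$. The sets
$$A_{\mathcal S}=\{x\in A:|f_{\mathcal S}|^p\ge M^{-|\mathcal S|}|f|^p\}$$
therefore cover $A$. For the same reason, one of them has $\Pr(Y\in A_{\mathcal S})\ge M^{-|\mathcal S|}$. Fix this $\mathcal S$, let $s=|\mathcal S|$, and let $Y'$ be $Y$ conditioned on $A_{\mathcal S}$. By (6), its density $g'$ and its entropy satisfy
$$g'\le M^{s+3}|f|^p,\qquad g'\le M^{2s+3}|f_{\mathcal S}|^p,\qquad|h(Y')-dh_u|\le\rho d/16+2s\ell.\tag{9}$$
Write $\mathrm{err}(m)=\sqrt{ms\ell}+s\ell$.

**Step 2: entropy is spread evenly over coordinates.** Take any orthogonal splitting of $\mathbb R^d$ into two subspaces. Each term (7) is a sum of two product functions across this splitting. The product of the balls of radius $2\sqrt d$ in the two subspaces contains $\Omega'$ and lies in $\Omega$. By Lemma 3(b) and (9), the two components of $Y'$ have mutual information at most $(s+4)\ell\le5s\ell$.

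Let $B,B'$ be disjoint sets of $m$ coordinates. By data processing, both $I(Y'_B;Y'_{B'})$ and $I(Y'_B+Y'_{B'};Y'_B-Y'_{B'})$ are at most $5s\ell$. Lemma 4 gives
$$|h(Y'_B)-h(Y'_{B'})|\le C\,\mathrm{err}(m).$$
If $m\le d/3$, the same bound holds for any two $m$-sets, by comparison with a third set disjoint from both.

Also $h(Y'_B)-h(Y'_B\mid Y'_{B^c})\le5s\ell$. So (F4) places the average of $h(Y'_B)$ over $m$-sets within $5s\ell$ of $\frac mdh(Y')$. Together with (9), this gives
$$|h(Y'_B)-mh_u|\le\rho m/16+C\,\mathrm{err}(m)\qquad\text{whenever }|B|=m\le d/3.\tag{10}$$

**Step 3: assigned blocks have the entropy of their levels.** Let $\emptyset\ne\mathcal S'\subseteq\mathcal S$. Put $B=\bigcup_{k\in\mathcal S'}B_k$ and $m=|B|\le d/3$.

For $k\in\mathcal S'$, let $G_k$ be a standard Gaussian in $\mathbb R^{d_k}$ conditioned on $|G_k|\le2\sqrt{d_k}$. This event has probability at least $3/4$. Take the $G_k$ independent of each other and of $Y'$, and put $Z=(\sqrt{\tau_k}G_k)_{k\in\mathcal S'}$. The density of $Z$ is at most $M^s\Gamma^p$, where
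$$\Gamma(z)\propto\exp\Big(-\sum_{k\in\mathcal S'}\frac{|z_{B_k}|^2}{2p\tau_k}\Big),\qquad\int\Gamma^p=1.$$
Thus $(Y',Z)$ has density at most $M^{3s+3}|F|^p$, with $F(x,z)=f_{\mathcal S}(x)\Gamma(z)$.

Rotate to $a=(x_B+z)/\sqrt2$ and $b=(x_B-z)/\sqrt2$. In a block $k\in\mathcal S'$, the functions $f_{\mathcal S}$ and $\Gamma$ have the same quadratic coefficient, so the cross term $a_{B_k}\cdot b_{B_k}$ cancels. As a function of $a_{B_k}$, $F$ therefore lies in a fixed space of dimension at most $2Q$. As a function of $a$, it lies in a fixed space of dimension at most $M^s$.

Consider the box given by $|a_{B_k}|,|b_{B_k}|\le2\sqrt{2d_k}$ for $k\in\mathcal S'$, and by $|x_{B_k}|\le4\sqrt{d_k}$ for the other blocks. It contains the support of $(Y',Z)$, because $\tau_k\le1$. On this box $x\in\Omega''$, so the integral of $|F|^p$ over it is at most $M^{2s}$. Lemma 3(b) and data processing give
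$$I(Y'_B+Z;\,Y'_B-Z)\le(6s+3)\ell.$$
Since $Y'_B$ and $Z$ are independent, Lemma 4 gives $|h(Y'_B)-h(Z)|\le C\,\mathrm{err}(m)$.

We have $\big|\mathbb E|G_k|^2-d_k\big|\le\frac43\sqrt{2d_k}$, so $|h(G_k)-\frac{d_k}2\log2\pi e|\le2\sqrt{d_k}$. These errors sum to at most $2\sqrt{ms}$. Comparing with (10), we obtain
$$\frac12\Big|\sum_{k\in\mathcal S'}d_k(\log\tau_k-u)\Big|\le\rho m/16+C\,\mathrm{err}(m).\tag{11}$$

**Step 4: choosing the blocks.** Suppose the numbers $\log\tau_k-u$, $k\in\mathcal S'$, all have the same sign. Put $W=\sum_{k\in\mathcal S'}kd_k$ and $k_0=\min\mathcal S'$. Then $m\le W/k_0$, so (8) and (11) give
$$\rho W/4\le C\big(\sqrt{Ws\ell/k_0}+s\ell\big).$$
Hence either $\rho^2Wk_0\le Cs\ell$ or $\rho W\le Cs\ell$. Since $\rho k_0\le1$, in both cases
$$\rho^2Wk_0\le Cs\ell.\tag{12}$$

It remains to choose $\mathcal S'$ with $Wk_0\ge ds/128$. Recall that $kd_k\ge d/(16\sqrt k)$.

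- If $\mathcal S$ contains some $k\ge s^2$, take $\mathcal S'=\{k\}$. Then $Wk_0\ge d\sqrt k/16\ge ds/16$.
- Otherwise, at least $s/2$ elements of $\mathcal S$ lie in $[s/2,s^2)$, and at least $s/4$ of these have a common sign. Take them as $\mathcal S'$. Then $W\ge d/64$ and $k_0\ge s/2$.

Now (12) gives $\rho^2d\le C\ell=Cc_1\rho^2d$. This is false when $c_1$ is small enough. ∎

### A.2 Walk-Resample Algorithm

**Proof of Theorem 3.** Put $r=L/K$ and $\Xi=e^{3r^2d}$. Let $G_{k,x}=\mathcal N((1-\sigma_k)x,\sigma_k^2I)$, so that $\pi_k=\int G_{k,x}\,d\mu(x)$.

*Overlap of components.* With $q=e^{-2r}$, a Gaussian integral gives, for $|x|\le\sqrt d$,
$$\int\frac{G_{k+1,x}^2}{G_{k,x}}=\big(q(2-q)\big)^{-d/2}\exp\Big(\frac{(1-e^{-r})^2|x|^2}{2-q}\Big)\le\Xi.\tag{13}$$
Here we used $v-\log(2-e^{-v})\le v^2$ for $v=2r\ge0$, which follows by differentiation. By convexity of the $\chi^2$ divergence, $\omega=\pi_{k+1}/\pi_k$ belongs to $L^2(\pi_k)$.

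*One exact stage.* Let $\mathsf q$ be the proposal density. The lazy Metropolis chain for a density $\pi$ has Dirichlet form
$$\mathcal E_\pi(g)=\frac14\iint\min\{\pi(y),\pi(y')\}\,\mathsf q(y,y')\,(g(y)-g(y'))^2\,dy\,dy',$$
which is concave in $\pi$. For $g\in L^2(\pi_k)$, Cauchy–Schwarz with (13), followed by (F5) and concavity, gives
$$\Big(\int g\,(\pi_{k+1}-\pi_k)\Big)^2\le\Xi\int\mathrm{Var}_{G_{k,x}}(g)\,d\mu(x)\le Cd\,\Xi\,\mathcal E_{\pi_k}(g).\tag{14}$$

Let $\mathsf P$ be the transition operator, which is positive semidefinite because the chain is lazy. Write $(\cdot,\cdot)$ for the inner product of $L^2(\pi_k)$. Put $\varphi=\omega-1$ and $g=\sum_{i=0}^{n-1}\mathsf P^i\varphi$. Then
$$\mathcal E_{\pi_k}(g)=(g,\varphi-\mathsf P^n\varphi)\le(g,\varphi),$$
so (14) gives $(g,\varphi)\le Cd\,\Xi$. If $y_1\sim\pi_k$, the average $\bar\omega=\frac1n\sum_i\omega(y_i)$ therefore satisfies
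$$\mathbb E(\bar\omega-1)^2\le\frac2n(g,\varphi)\le\frac{2Cd\,\Xi}n.$$

For any function $0\le F\le1$,
$$\Big|\frac{\sum_i\omega(y_i)F(y_i)}{\sum_i\omega(y_i)}-\frac1n\sum_i\omega(y_i)F(y_i)\Big|\le|\bar\omega-1|,$$
and the second average has expectation $\int F\pi_{k+1}$. Choose $n=\lceil8Cd\,\Xi K^2/\epsilon^2\rceil$. One stage then maps $\pi_k$ to within $\epsilon/(2K)$ of $\pi_{k+1}$ in total variation. Markov kernels contract total variation, so the $K$ exact stages have total error at most $\epsilon/2$.

*Implementation with scores.* We have
$$\nabla^2\log\pi_k(y)=-\sigma_k^{-2}I+(1-\sigma_k)^2\sigma_k^{-4}\,\mathrm{Cov}(X\mid y),$$
whose operator norm is at most $\beta=d/\sigma_K^4\le16d/\delta^2$. For a proposed increment $\zeta$, a Riemann sum with $T$ scores computes the change in $\log\pi_k$, or in $\log\pi_{k+1}$, with error at most $\beta|\zeta|^2/T$.

Let $R$ be the sum of these error bounds over the proposals of one stage. Since $\mathbb E|\zeta|^2\le1$, we have $\mathbb ER\le n\beta/T$.

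Run the exact and implemented stages with the same randomness. The map $v\mapsto\min\{1,e^v\}$ is $1$-Lipschitz, so their trajectories differ with probability at most $\mathbb ER$. On a common trajectory, the log weights differ by at most $2R$, up to a shared additive constant. The resampling laws then differ by at most $4R$ in total variation.

With $T=\lceil10Kn\beta/\epsilon\rceil$, the implementation adds at most $5Kn\beta/T\le\epsilon/2$ to the total error. The number of queries is at most $2KnT$, which is the stated bound. Finally, dividing a sample of $\pi_K$ by $1-\sigma_K$ gives a sample of $\mu*\gamma_\delta$. ∎
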